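# Order-Optimal Two-Bit Decoders for High-Rate Regular LDPC Codes Over the Binary Symmetric Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the second bit of a two-bit message passing decoder is worth at high code rate. The setting is density evolution for regular LDPC codes on the binary symmetric channel, with fixed column weight $\gamma\ge3$ and row weight $\rho\to\infty$. By a bound of Gallager, no decoder has a threshold above $(e+o(1))\rho^{-\gamma/(\gamma-1)}$. We prove that symmetric decoders whose rules do not change with the iteration need exactly four message symbols to reach this order. With three symbols the threshold is $O(\rho^{-(\gamma-1)/(\gamma-2)})$. For $\gamma\ge4$, we find the exact asymptotic threshold of a two-bit decoder in the class of Sassatelli, Chilappagari, Vasic and Declercq. In the limit, it is within a factor $e$ of Gallager's bound and within a factor $1+O(\log\gamma/\gamma)$ of belief propagation. For column weights three and four, we determine all decoders in the class that succeed at every noise level up to the optimal order. One column-weight-four decoder in the class has no threshold phenomenon: for all large $\rho$, it fails on one channel and succeeds on a noisier one.

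## I. Introduction

The trade-off between message size and performance in the decoding of low-density parity-check (LDPC) codes on the binary symmetric channel (BSC) goes back to Gallager [2], whose algorithms A and B exchange one bit per edge. Richardson and Urbanke [3] developed density evolution and introduced Algorithm E, which adds an erasure symbol. Bazzi *et al.* [4] characterized the threshold of algorithm A exactly. Sassatelli *et al.* [1] defined a class of decoders with four symbols, indexed by three weights $(C,S,W)$. They gave conditions under which the decoder $(2,2,1)$ corrects three errors, and tabulated thresholds for column weight four and row weights 8, 16 and 32. Later work designed finite alphabet decoders for the error floor [5], as well as binary, ternary and quaternary decoders with soft channel information [6], [7]. In this literature, different alphabets are compared numerically, one ensemble at a time.

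The table in [1] has a feature that calls for an explanation. At row weight 32, the decoder $(2,2,1)$ improves on algorithm A by less than one percent, while $(3,2,1)$ improves on it by more than half. At row weight 8, the ranking of these two decoders is reversed. In this paper, we ask what happens as the row weight keeps growing. Is the gain from the second bit bounded, and which weights realize it?

We fix the column weight $\gamma\ge3$ and let the row weight $\rho$ tend to infinity. All results concern density evolution for the regular ensemble. Two benchmarks follow from [2]. The threshold of algorithm A is asymptotic to $\rho^{-(\gamma-1)/(\gamma-2)}$, and no decoder, including the optimal one, has vanishing bit error probability above $(e+o(1))\rho^{-\gamma/(\gamma-1)}$. We call a decoder *order-optimal* if it succeeds at all crossover probabilities up to a constant multiple of $\rho^{-\gamma/(\gamma-1)}$. Our contributions are as follows.

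(a) A symmetric decoder with at most three symbols and iteration-independent rules gains at most a constant factor over algorithm A. So does every $(C,S,W)$ decoder outside an explicit region (Theorem 1).

(b) For $\gamma\ge4$, the decoder $(\gamma,2,1)$ is order-optimal, and we find the leading constant of its threshold (Theorem 2). Its gain over algorithm A is therefore unbounded.

(c) For $\gamma=3$ and $\gamma=4$, we give necessary and sufficient conditions on $(C,S,W)$ for order-optimality (Theorem 3). The decoder $(2,2,1)$ is order-optimal for column weight three but not for column weight four.

(d) For $\gamma=4$ and large $\rho$, the decoder $(5,4,1)$ fails at a crossover probability of order $\rho^{-11/8}$ and succeeds at a larger one, of order $\rho^{-15/11}$ (Theorem 4).

(e) As $\rho\to\infty$, belief propagation improves on the decoder $(\gamma,2,1)$ by a factor of at most $1+O(\log\gamma/\gamma)$ (Theorem 5).

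The closest earlier work that we know is the high-rate analysis of Zhang and Pfister [8]. They obtained the order $\rho^{-\gamma/(\gamma-1)}$ for the first verification decoder of Luby and Mitzenmacher [9] on the $q$-ary symmetric channel with large $q$. We borrow their idea of rescaling density evolution to a limiting recursion. Verification relies on errors never cancelling in a check. On the BSC they do cancel, and the strong wrong messages that result must be controlled. These messages are also the cause of (d). The mechanism behind (b), which marks suspects and then looks for checks containing only one, also appears in the "definite defectives" algorithm of group testing [10].

Section II fixes the notation. Section III contains the negative results, and Section IV treats order-optimal decoders. Section V gives the comparison with belief propagation, and Section VI returns to the numerical values of [1]. Theorem 4 is proved in the Appendix.

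## II. Decoders and Their Thresholds

Put $d=\gamma-1$ and $K=\rho-1$, and let $\alpha\in(0,1/2]$ be the crossover probability. We assume that the all-zero codeword is sent and write received values as $r=\pm1$. A variable is *correct* if $r=1$ and *erroneous* otherwise.

A *symmetric decoder* [3] has an alphabet $\mathcal M=-\mathcal M\subset\mathbb R$ and a first message that is an odd function of $r$. Its variable rule $\Phi$ and check rule $\Psi$ satisfy
$$\Phi(-r;-m_1,\dots,-m_d)=-\Phi(r;m_1,\dots,m_d),$$
$$\Psi(s_1m_1,\dots,s_Km_K)=s_1\cdots s_K\,\Psi(m_1,\dots,m_K),\qquad s_i=\pm1 .$$
It is *stationary* if these rules are the same at every iteration.

The decoder $(C,S,W)$ of [1] is stationary and symmetric. Its messages are *weak* ($\pm W$) or *strong* ($\pm S$). We take $C>0$ and $S>W$, and normalize $W=1$. The first message is $rW$. A check sends the product of the signs of its inputs, and its output is strong exactly when all its inputs are strong. A variable computes $t=rC+m_1+\dots+m_d$ and sends
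$$S\operatorname{sign}(t)\ \text{ if }|t|\ge S,\qquad W\operatorname{sign}(t)\ \text{ if }0<|t|<S,\qquad rW\ \text{ if }t=0 .$$

In density evolution, the inputs of a node are independent. Let $\omega_j$ and $\varpi_j$ be the variable-to-check and check-to-variable messages of iteration $j$.

**Definition 1.** A decoder *succeeds* at $\alpha$ if $\Pr(\omega_j>0)\to1$ as $j\to\infty$, and *fails* otherwise. With $\sup\emptyset=0$, let
$$\alpha^\star=\sup\{\alpha:\text{ it succeeds on all of }(0,\alpha]\},\qquad \bar\alpha=\sup\{\alpha:\text{ it succeeds at }\alpha\}.$$
The decoder is *order-optimal* if $\alpha^\star=\Omega(\rho^{-\gamma/d})$.

Theorem 4 shows that $\alpha^\star$ and $\bar\alpha$ can differ. Unless stated otherwise, asymptotic notation refers to $\rho\to\infty$ with $\gamma$ fixed. A prime denotes the value of a quantity at the next iteration.

Let $\theta_k(p)=\frac12\bigl(1-(1-2p)^k\bigr)$. If $k$ independent signs each take both values with probability at least $p$, their product takes both values with probability at least $\theta_k(p)$. Moreover,
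$$kp/2\le\theta_k(p)\le kp\qquad\text{when }kp\le1/2. \tag{1}$$

We recall Gallager's converse [2] in the form that we need. Let $h$ be the binary entropy in nats. Consider a code of length $n$ with $\gamma n/\rho$ checks of weight at most $\rho$, decoded with bit error probability $P_b$. The error pattern has entropy $nh(\alpha)$, and its syndrome has entropy at most $(\gamma n/\rho)h(\theta_\rho(\alpha))$. By Fano's inequality, the entropy of the pattern given the syndrome is at most $nh(P_b)$. Arbitrarily small $P_b$ thus requires
$$h(\alpha)\le(\gamma/\rho)\,h(\theta_\rho(\alpha)).$$
For large $\rho$ this forces $\rho\alpha<1/2$. The inequalities $p\ln(e/p)-p^2\le h(p)\le p\ln(e/p)$ then give
$$\rho^\gamma\alpha^d\le e^{d+\alpha},\qquad\text{so that}\qquad \alpha\le(e+o(1))\rho^{-\gamma/d}. \tag{2}$$
For a fixed number of iterations, density evolution gives the limiting error probability of long random codes [3]. Hence (2) holds whenever a decoder succeeds.

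## III. Decoders With Bounded Gain Over One Bit

**Theorem 1.** For each $\gamma\ge3$ there is a constant $c$ such that, for all large $\rho$, the following decoders fail at every $\alpha$ between $\alpha_0=cK^{-d/(d-1)}$ and $1/2$:

(a) every stationary symmetric decoder with at most three symbols;

(b) every decoder $(C,S,1)$ that does not satisfy
$$\max\{d,\,S+d-2\}\le C<S+d\qquad\text{and}\qquad C\le(d-1)S. \tag{3}$$

We take $c$ large in terms of $\gamma$. Note that $K\alpha_0\to0$ and $(K\alpha_0)^d=c^{d-1}\alpha_0$. Most cases follow from one lemma.

**Lemma 1.** Suppose that the messages of a stationary symmetric decoder are assigned classes in $\{-1,0,1\}$ by an odd map, in such a way that:

1. the class of a check output is the product of the classes of its inputs;
2. for $s=\pm1$, a correct variable whose inputs all have class $s$ sends class $s$;
3. for some $\epsilon\in\{-1,0,1\}$, a variable whose inputs all have class $0$ sends class $\epsilon r$.

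Let $\alpha_0\le\alpha\le1/2$, and let $p^\pm$ be the probability that $\omega_j$ has class $\pm1$. For all $j\ge2$, we have $\min(p^+,p^-)\ge2^{1-d}\alpha_0$ if $\epsilon\ne0$, and $\max(p^+,p^-)\le1-\alpha_0$ if $\epsilon=0$.

*Proof:* If the first message has nonzero class, both bounds hold at $j=1$. Otherwise $\omega_2$ has class $\epsilon r$, and the relevant bound holds at $j=2$. We show that it is preserved. Let $q^+,q^-,q^0$ be the class probabilities of $\varpi_j$.

Suppose that $\epsilon\neq0$, and put $\eta=2^{1-d}\alpha_0$. Conditioning on no input of the check having class $0$, we get $q^\pm\ge(1-q^0)K\eta/2$ from (1). For large $c$ we have $\frac12(K\eta/2)^d\ge\alpha_0$. Therefore
$$(p^\pm)'\ge\alpha_0(q^0)^d+\tfrac12(q^\pm)^d\ge\alpha_0\bigl[(q^0)^d+(1-q^0)^d\bigr]\ge\eta .$$

Suppose that $\epsilon=0$. Then
$$q^\pm=\tfrac12\bigl[(p^++p^-)^K\pm(p^+-p^-)^K\bigr]\le\tfrac12\bigl[1+(1-\alpha_0)^K\bigr]\le1-K\alpha_0/4 .$$
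Hence, for large $c$,
$$1-(p^\pm)'\ge\tfrac12\bigl[(q^0)^d+(q^\mp)^d\bigr]\ge2^{-d}(K\alpha_0/4)^d\ge\alpha_0 .\qquad\blacksquare$$

*Proof of Theorem 1(a):* We may take $\mathcal M\subseteq\{-1,0,1\}$. Symmetry forces $\Psi=\psi\, m_1\cdots m_K$ with $\psi\in\{-1,0,1\}$. If $\psi=0$, each variable message is an odd function of $r$ alone, and the decoder fails. Otherwise we absorb $\psi$ into $\Phi$ and let each message be its own class. Conditions 1 and 3 then hold.

Suppose that the decoder succeeds. Then $\Pr(\varpi_j=1)\to1$, and since both values of $r$ have positive probability, $\Phi(\pm1;1,\dots,1)=1$. By symmetry this is condition 2, and Lemma 1 gives a contradiction. $\blacksquare$

*Proof of Theorem 1(b):* When (3) does not hold, one of four cases arises.

**Case 1:** $C<d$. Let the class of a message be its sign. A correct variable with only negative inputs has $t\le C-d<0$, so condition 2 holds. Condition 3 is vacuous, and Lemma 1 applies with $\epsilon=1$.

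**Case 2:** $S+d\le C\le(d-1)S$. Give $\pm S$ class $\pm1$ and give weak messages class $0$. Condition 2 holds because $C-dS\le-S$. Condition 3 holds with $\epsilon=1$ because $C-d\ge S$. Lemma 1 applies.

**Case 3:** $C\ge d$ and $C>(d-1)S$. An erroneous variable has $t\le dS-C<S$, so it never sends $+S$. If the decoder succeeded, variable messages, and hence check messages, would be weak with probability at least $\alpha/2$ for all large $j$. An erroneous variable with only weak inputs has $t\le d-C\le0$ and sends a negative message. Thus $\Pr(\omega_j<0)\ge\alpha(\alpha/2)^d$ for all large $j$, a contradiction.

**Case 4:** $d\le C<S+d-2$. Put $L=3\ln(2d)$. We show by induction that $\omega_j$ takes each sign with probability at least $\alpha_0/2$ and is weak with probability at least $L/K$. This holds for $j=1$.

If it holds at iteration $j$, a check message is weak with probability at least $1-1/(2d)$. So all inputs of a variable are weak with probability at least $1/2$. On this event the variable sends the sign of $r$, because $C\ge d$. This proves the first claim.

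The first $\lfloor K/2\rfloor$ inputs of a check include a weak one with probability at least $1/2$. Independently, the product of the remaining signs takes each value with probability at least $K\alpha_0/8$. Hence $\Pr(\varpi_j=-W)\ge K\alpha_0/16$. A correct variable whose first $d-1$ inputs are $-W$ and whose last input is weak has $0\le t<S$. Therefore, for large $c$,
$$K\Pr(\omega_{j+1}\text{ is weak})\ge\tfrac14K(K\alpha_0/16)^{d-1}=\tfrac14(c/16)^{d-1}\ge L .\qquad\blacksquare$$

*Remark:* In Case 1, which contains $(2,2,1)$ for $\gamma\ge4$, there is no asymptotic gain at all. Fix $\delta>0$. For $\alpha$ between $(1+\delta)K^{-d/(d-1)}$ and the bound (2), we have $(1-\alpha)\theta_K(\alpha)^d\ge\alpha$, so each sign keeps probability at least $\alpha$. On the other hand, the error probability of algorithm A satisfies $p'\le(Kp)^d+\alpha dKp$. It tends to zero for $\alpha\le(1-\delta)K^{-d/(d-1)}$ and large $K$.

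## IV. Order-Optimal Two-Bit Decoders

### A. Rescaled density evolution

Put
$$\lambda=K\alpha,\qquad N=K\lambda^d,\qquad\text{so that}\qquad \alpha=N^{1/d}K^{-\gamma/d}.$$
By (2), only $N\le e^{d+1}$ needs to be considered, and then $\lambda\to0$. We describe the variable messages by
$$w=K\Pr(\omega\text{ is weak}),\qquad x=\frac{\Pr(\omega<0)}{\alpha},\qquad \sigma=\frac{K\Pr(\omega=-S)}{\lambda^2}.$$
For the check messages, put $Y=\Pr(\varpi\text{ is weak})$, $B=\Pr(\varpi=-W)$ and $A=\Pr(\varpi=-S)$. The check rule and the union bound give
$$\begin{aligned}
Y&=1-(1-w/K)^K\le w,\qquad A+B=\theta_K(\alpha x)\le\lambda x,\\
A&=\tfrac12\Bigl[(1-w/K)^K-\bigl(1-(w+2\sigma\lambda^2)/K\bigr)^K\Bigr]\le\sigma\lambda^2 .
\end{aligned}\tag{4}$$
When $x$ and $\sigma$ are bounded, an input $-W$ has probability $O(\lambda)$ and an input $-S$ has probability $O(\lambda^2)$. This suggests the following definition.

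**Definition 2.** The *cost* of the $d$ inputs of a variable is the number of inputs $-W$ plus twice the number of inputs $-S$. A decoder is *tame* if:

- a correct variable sends $+S$ when the cost is less than $d$, sends a positive message when the cost is $d$, and does not send $-S$ when the cost is $d+1$;
- an erroneous variable does not send $-S$ when all its inputs are positive, and sends $+S$ when all its inputs are $+S$.

**Lemma 2.** Let the decoder be tame, and put $V=\max\{32d^2w,\,4dx,\,\sigma\}$. For each $V_0\ge1$ there is $c_1=c_1(\gamma,V_0)$ such that $V\le V_0$ and $\lambda\le\min\{1/(8d),1/V_0\}$ imply
$$V'\le V/4+c_1NV^{d/2}. \tag{5}$$
Moreover, every tame decoder is order-optimal.

*Proof:* Let $z=\max\{x,\sqrt\sigma\}$. Then $z\le\sqrt{V_0V}$ and $z\lambda\le1$. By (4), $B\le z\lambda$ and $A\le(z\lambda)^2$. Labelling each input as $-S$, $-W$ or positive, we see that the cost is at least $k$ with probability at most $3^d(z\lambda)^k$.

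Some input differs from $+S$ with probability at most $d(w+\lambda x)$, and some input is negative with probability at most $d\lambda x$. Adding the contributions of correct and erroneous variables gives
$$\begin{aligned}
w'&\le3^dNz^d+d\lambda(w+\lambda x),\\
x'&\le3^dNz^{d+1}+d(w+\lambda x),\\
\sigma'&\le3^dNz^{d+2}+dx .
\end{aligned}\tag{6}$$
Since $d(w+\lambda x)\le V/(16d)$, the second term of each line contributes at most $V/4$ to $V'$. The first terms are $O(NV^{d/2})$. This proves (5).

At the first iteration $A=0$ and $B\le\lambda$. The same count gives $w_2\le3^dN+\lambda$, $x_2\le3^dN+1$ and $\sigma_2\le3^dN+d$. So for $N\le1$, $V_2$ is at most a constant $V_0$ depending only on $\gamma$. If also $c_1NV_0^{d/2-1}\le1/4$, then (5) at least halves $V$ at every iteration, and the decoder succeeds. $\blacksquare$

### B. The threshold of the decoder $(\gamma,2,1)$

For $w\ge0$ write $y=1-e^{-w}$, and define
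$$\phi(w)=y^d+d(1-y)y^{d-1},\qquad \kappa_\gamma=\min_{w>0}\frac{w^{1/d}}{\phi(w)} .$$
Thus $\phi(w)$ is the probability of at most one success in $d$ independent trials with success probability $e^{-w}$. The minimum exists because the ratio diverges at $0$ and at $\infty$.

**Theorem 2.** Let $\gamma\ge4$. For the decoder $(\gamma,2,1)$, both $\alpha^\star$ and $\bar\alpha$ equal $(\kappa_\gamma+o(1))\rho^{-\gamma/(\gamma-1)}$. Moreover, $\kappa_\gamma\ge1$.

*Proof:* Suppose that the inputs have cost $k$, with $u$ of them equal to $-S$ and $v$ equal to $+S$. Then $u\ge k-d$, and a correct variable has
$$t=2(d-k)+1+u+v\ \ge\ d+1-k .$$
For $k\le d$ it sends $+S$, except that it sends $+W$ when all inputs are $-W$. It sends a positive message for $k\le d+1$, and it does not send $-S$ for $k\le d+2$.

An erroneous variable with only positive inputs has $t=v-1$. It sends $-W$ for $v\le1$, sends $+W$ for $v=2$, and sends $+S$ for $v\ge3$. Since $d\ge3$, the decoder is tame.

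If $N,w,x,\sigma$ stay in a bounded set, (4) gives $B=\lambda x+O(\lambda^2)$, $A=O(\lambda^2)$ and $Y=1-e^{-w}+o(1)$. The rules just described then give, uniformly on that set,
$$w'=Nx^d+o(1),\qquad x'=\phi(w)+o(1),\qquad \sigma'\le dx+o(1). \tag{7}$$
At the first iteration $Y=1$, $A=0$ and $B\sim\lambda$. Hence $w_2=N+o(1)$, $x_2=1+o(1)$ and $\sigma_2\le d+o(1)$. Put $N^*=\kappa_\gamma^d$.

*Success.* Fix $N_1<N^*$ and let $N\le N_1$. Without its error terms, the recursion (7) satisfies
$$w_{j+2}=N\phi(w_j)^d\le(N_1/N^*)\,w_j .$$
It therefore tends to zero, uniformly in $N$. By uniform continuity, for each $\delta>0$ there is a fixed $j$ such that the true recursion has $V_j\le\delta$ for all large $K$. Apply Lemma 2 with $V_0=1$, and choose $\delta\le1$ with $c_1N_1\delta^{d/2-1}\le1/4$. From iteration $j$ on, $V$ is at least halved at each step.

*Failure.* Fix $N_2>N^*$ and let $N_2\le N\le e^{d+1}$. Larger $N$ are excluded by (2). Let $w_0$ attain the minimum defining $\kappa_\gamma$, and choose $0<x_0<\phi(w_0)$ with $N_2x_0^d>w_0$. For large $K$, the box
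$$w_0\le w\le2^de^{d+1}+1,\qquad x_0\le x\le2,\qquad\sigma\le2d+1$$
contains the state at iteration 2. By (7) it is mapped into itself, so the decoder fails.

*The bound on $\kappa_\gamma$.* Comparing with three trials gives $\phi(w)\le y^2(3-2y)\le9y/8$. For $w\le1$ we have $y<0.64$, so $\phi(w)^d\le(9y/8)^2\le y\le w$. For $w>1$, the inequality $\phi(w)^d\le w$ is trivial. $\blacksquare$

In words, a weak message marks a variable whose other checks are all unsatisfied as a suspect. An erroneous variable reverses its message once two of these checks contain no other suspect. Each reversal clears further suspects.

*Remark:* Stationarity cannot be dropped from Theorem 1(a). On the alphabet $\{-1,0,1\}$, consider two rules that send $r$ unless all inputs equal $-r$. In that case the first rule sends $0$, and the second, which is algorithm A, sends $-r$.

Let $N\le1/(8d)$, and start from a state with no erasures and $x\le1$. After the first rule, $K\Pr(\omega=0)\le Nx^d+\lambda$ and $K\Pr(\omega=-1)\le d\lambda^2x$. After the second there are again no erasures, and for large $K$ the new value of $x$ is at most
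$$N\lambda^{d-1}(dx)^d+d(Nx^d+\lambda+d\lambda^2x)\le x/4+d\lambda .$$
After $\lceil\log_2K\rceil$ such pairs of iterations, $Nx/\lambda\le1/4$. From then on the second rule alone gives $x'\le(Nx/\lambda+d\lambda)x\le x/2$. So three symbols suffice for order-optimality when the rules may change with the iteration.

### C. Column weights three and four

**Theorem 3.** Let $S>1$. For $\gamma=3$, the decoder $(C,S,1)$ is order-optimal if and only if $C=S\ge2$. For $\gamma=4$, it is order-optimal if and only if
$$\max\{3,\,S+1,\,2S-2\}\le C<S+3\qquad\text{and}\qquad C\le2S. \tag{8}$$

With integer $C$ and $S$, the solutions of (8) are $(3,2,1)$, $(4,2,1)$, $(4,3,1)$, $(5,3,1)$ and $(6,4,1)$. Theorems 1–3 together show that, for every $\gamma\ge3$, the smallest alphabet of an order-optimal stationary symmetric decoder has four symbols.

Condition (8) is (3) with the additional inequality $C\ge2S-2$. The next theorem describes what happens without it.

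**Theorem 4.** Let $\gamma=4$.

(a) If $S+1\le C<\min\{S+3,\,2S-2\}$, then the decoder $(C,S,1)$ has $\alpha^\star=O(\rho^{-67/50})$.

(b) There is a constant $c_2>0$ such that, for all large $\rho$, the decoder $(5,4,1)$ fails at $\alpha=c_2K^{-11/8}$ and succeeds at the larger value $\alpha=K^{-15/11}$.

We prove Theorem 4 in the Appendix and use it here to complete Theorem 3.

*Proof of sufficiency in Theorem 3:* By Lemma 2, it is enough to check tameness. In both cases $d-C>-S$ and $dS-C\ge S$, which are the conditions on an erroneous variable. For a correct variable, $t$ increases with each input, so only the inputs below need to be checked.

| $\gamma$ | Cost | Inputs | $t$ | Required |
|---|---|---|---|---|
| 3 | 1 | $(-W,W)$ | $S$ | $t\ge S$ |
| 3 | 2 | $(-W,-W)$; $(-S,W)$ | $S-2$; $1$ | $t\ge0$ |
| 3 | 3 | $(-S,-W)$ | $-1$ | $t>-S$ |
| 4 | 2 | $(-W,-W,W)$; $(-S,W,W)$ | $C-1$; $C-S+2$ | $t\ge S$ |
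| 4 | 3 | $(-W,-W,-W)$; $(-S,-W,W)$ | $C-3$; $C-S$ | $t\ge0$ |
| 4 | 4 | $(-S,-W,-W)$; $(-S,-S,W)$ | $C-S-2$; $C-2S+1$ | $t>-S$ |

Each requirement follows from the hypotheses. $\blacksquare$

*Proof of necessity:* Since $d/(d-1)>\gamma/d$, Theorem 1(b) shows that an order-optimal decoder satisfies (3). For $\gamma=3$, this says $C=S\ge2$. For $\gamma=4$, a decoder satisfying (3) but not (8) falls under Theorem 4(a), and $67/50>4/3$. $\blacksquare$

## V. Comparison With Belief Propagation

By (2) and Theorem 2, no decoder improves on $(\gamma,2,1)$ by more than a factor $e/\kappa_\gamma\le e$ in the limit. For large column weight, the improvement available to belief propagation is much smaller. Let $\alpha_{\rm BP}$ be its threshold.

**Theorem 5.** For fixed $\gamma\ge3$ and all large $\rho$,
$$\alpha_{\rm BP}\le\bigl(43d^2\ln(2d^2)\bigr)^{1/d}K^{-\gamma/d}.$$
Consequently, for $\gamma\ge4$, the decoder $(\gamma,2,1)$ satisfies
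$$\limsup_{\rho\to\infty}\frac{\alpha_{\rm BP}}{\alpha^\star}\le\frac{\min\bigl\{e,\ (43d^2\ln(2d^2))^{1/d}\bigr\}}{\kappa_\gamma},$$
and the right side is at most $1+O(\log\gamma/\gamma)$ as $\gamma\to\infty$.

*Proof:* Success of belief propagation is monotone in $\alpha$ [3]. It therefore suffices to prove failure at $N=43d^2\ln(2d^2)$.

In density evolution each message is an exact posterior. Let $\mu$ and $q$ be the posterior probabilities of the less likely bit value for a variable message and a check message, respectively. The message error probability is at least $\mathbb E\mu$, and the check rule is $1-2q=\prod_{i=1}^K(1-2\mu_i)$. Put $\delta=1/(2d)$ and $\mu_0=4\lambda/N$. We show that, at every iteration,
$$\mathbb E\bigl[\mu\,\mathbf 1\{\mu\le\mu_0\}\bigr]\ge(1-\delta)\alpha . \tag{9}$$
Initially $\mu=\alpha\le\mu_0$, so (9) holds.

Assume (9), and let $T=\sum_{i=1}^K\mu_i\mathbf 1\{\mu_i\le\mu_0\}$. Its terms are independent and lie in $[0,\mu_0]$, and its mean is at least $(1-\delta)\lambda$. The Chernoff bound gives
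$$\Pr\bigl(T\le(1-\delta)^2\lambda\bigr)\le\exp\Bigl(-\frac{\delta^2(1-\delta)\lambda}{2\mu_0}\Bigr)\le\exp\Bigl(-\frac{3N}{128d^2}\Bigr)\le\frac\delta d .$$
Since $1-2q\le e^{-2T}$, with probability at least $1-\delta$ all $d$ inputs of a variable satisfy
$$q_i\ge q_0:=\tfrac12\bigl(1-e^{-2(1-\delta)^2\lambda}\bigr)\sim(1-\delta)^2\lambda .$$

Condition on such values $q_1,\dots,q_d$. Whatever the signs of the inputs, the posterior probability that the received value is wrong is at most
$$\frac{\alpha}{1-\alpha}\,q_0^{-d}=(1+o(1))(1-\delta)^{-2d}\frac\lambda N\le\mu_0 ,$$
because $(1-\delta)^{-2d}\le(4/3)^4<4$. As $\mu_0<1/2$, this posterior probability is the new $\mu$. Its conditional mean is $\alpha$, since the $q_i$ are independent of the channel noise at this variable. So (9) is preserved, and belief propagation fails. The second assertion follows from (2) and Theorem 2. $\blacksquare$

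## VI. Numerical Illustration

The following thresholds for $\gamma=4$ and $\rho=32$ are quoted from [1].

| Decoder | Threshold in [1] | Order of $\alpha^\star$ as $\rho\to\infty$ |
|---|---|---|
| Algorithm A | 0.00585 | $\rho^{-3/2}$ |
| $(2,2,1)$ | 0.00587 | at most $\rho^{-3/2}$ |
| $(3,3,1)$, $(4,4,1)$ | 0.00755 | at most $\rho^{-3/2}$ |
| $(4,3,1)$ | 0.00871 | $\rho^{-4/3}$ |
| $(3,2,1)$ | 0.00921 | $\rho^{-4/3}$ |

The first two values are close to $K^{-3/2}\approx0.00579$. Of the thirteen triples tabulated in [1], exactly two satisfy (8), and they are the two with the highest thresholds at $\rho=32$.

The constants of Theorem 2 begin with $\kappa_4\approx1.308$ and $\kappa_5\approx1.300$. They should not be read as estimates at $\rho=32$, where the small parameter $\lambda$ is still about $0.3$ for the last two rows.

## VII. Conclusion

For regular LDPC codes of fixed column weight on the BSC, the gain from the second message bit grows without bound as the rate tends to one. Among stationary symmetric decoders, four symbols are necessary and sufficient to reach the best threshold order available to any decoder. The choice of weights decides whether this gain is realized, and a poor choice can even make success non-monotone in the channel noise.

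For $\gamma\ge5$, we have shown that (3) is necessary and tameness is sufficient for order-optimality, but we have not closed the gap between them. We have not determined $\bar\alpha$ for the decoders of Theorem 4(a), or the best leading constant among all two-bit rules. The proof of Theorem 4(b) requires very large $\rho$, and it would be useful to know the smallest row weight at which the effect occurs.

## Appendix

We prove Theorem 4. Let $d=3$ and $S+1\le C<\min\{S+3,2S-2\}$, which implies $S>3$. Let $I$ be the indicator of $C<S+2$, and let $J$ be the indicator of $C=S+1$. For $(5,4,1)$ we have $I=J=1$.

A correct variable sends $+S$ except on the following inputs, listed up to order.

| Inputs | Output |
|---|---|
| $(-W,-W,-W)$, $(-S,W,W)$, $(-S,-W,W)$, $(-S,-S,S)$ | $+W$ |
| $(-S,-W,-W)$ | $-W$ if $I=1$, otherwise $+W$ |
| $(-S,-S,W)$ | $-W$ |
| $(-S,-S,-W)$ | $-S$ if $J=1$, otherwise $-W$ |
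| $(-S,-S,-S)$ | $-S$ |

Consider an erroneous variable with no input $-S$. It sends a negative message on $(W,W,W)$, and can do so only if at least two inputs are weak. It sends $-S$ exactly when all inputs are weak and at least one is $-W$.

Put $a=A/\lambda^2$, $b=B/\lambda$ and $D=Y-B$. For $N\le1$ and bounded $a,b$, these rules give
$$\begin{aligned}
w'&=(1-\alpha)\bigl(Nb^3+3NaY^2/\lambda\bigr)+O(\lambda),\\
x'&=3(1-\alpha)Na\,(Ib^2+aY)+P+O(\lambda^2),\\
\sigma'&=3(1-\alpha)JNa^2b+Q+O(\lambda),
\end{aligned}\tag{10}$$
where $D^3\le P\le\min\{1,3Y^2\}$ and $3bD^2\le Q\le3bY^2$. The $O$-terms are nonnegative. By (4), $a\le\sigma$ and $b\le x$, and $a\sim\sigma e^{-w}$ when $\sigma$ and $w$ are bounded.

We choose $\alpha$ by the relation $N^\ell=L\lambda$, for constants $\ell\ge3$ and $L\ge1$. Since $N=K\lambda^3$, this means
$$\alpha=L^{1/(3\ell-1)}K^{-(4\ell-1)/(3\ell-1)}, \tag{11}$$
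and $N\to0$.

Call an iteration *blank of level $\xi$* if $Y\ge1-\lambda^{10}$ and $x=\xi$. The first iteration is blank of level 1. Since $1-Y\le e^{-w}$, any iteration with $w=\Omega(1/N)$ is blank for large $K$.

**Lemma 3.** Suppose that iteration $j$ is blank of level $\xi\le2$, and that $\lambda=o(N\xi^3)$. Then at iteration $j+2$,
$$w=\Theta(N+N^3\xi^7/\lambda),\qquad x=\Theta(IN\xi+N^2\xi^5),$$
and $\sigma$ is both $\Omega(JN\xi^2+N^2\xi^6)$ and $O(N)$. For large $K$, the implied constants do not depend on $L$.

*Proof:* At iteration $j$ we have $a\le\lambda^8$, $b\sim\xi$ and $D\sim Y\sim1$. By (10), iteration $j+1$ has $w\sim N\xi^3$, $x\sim1$ and $\sigma\sim3\xi$. By (4), its check messages have $a\sim3\xi$, $b\sim1$ and $D\sim Y\sim N\xi^3$. A second application of (10) gives
$$\begin{aligned}
w&\sim N+9N^3\xi^7/\lambda,\\
x&=(1+o(1))(9IN\xi+27N^2\xi^5)+O(N^2\xi^6),\\
\sigma&=(1+o(1))(27JN\xi^2+3N^2\xi^6)+O(\lambda),
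\end{aligned}$$
with nonnegative $O$-terms. $\blacksquare$

**Lemma 4.** Suppose that an iteration has bounded $w,x,\sigma$, with $w\ge3$ and $\sigma=\Omega(\lambda/N^2)$. Then, for large $K$, the next iteration is blank with level in $[1/2,2]$.

*Proof:* We have $D\ge0.9$ and $a=\Omega(\sigma)$. The first line of (10) gives $w'=\Omega(N\sigma/\lambda)=\Omega(1/N)$. The second gives $x'=P+o(1)$, with $0.9^3\le P\le1$. $\blacksquare$

**Proof of Theorem 4(a).** Put $\nu=2-I$ and $\ell=3+7\nu$. Start from any blank iteration with level in $[1/2,2]$. By Lemma 3, two iterations later $w=\Omega(N^{-7\nu})$, so that iteration is blank, with level $\Theta(N^\nu)$.

Since $\lambda=o(N^{1+3\nu})$, Lemma 3 applies again. After two more iterations,
$$w=\Theta(L),\qquad x=O(N),\qquad \sigma=O(N),\qquad \sigma=\Omega(N^{2+6\nu}).$$
The constants do not depend on $L$, so we can fix $L$ such that $w\ge3$. Also $\lambda/N^2\le N^{1+7\nu}\le N^{2+6\nu}$. By Lemma 4, the next iteration is again blank with level in $[1/2,2]$.

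All these estimates are uniform in the starting level. Hence, for each large $K$, the cycle repeats forever. We have $x\ge1/2$ at every fifth iteration, so the decoder fails. In (11), the value $\ell=10$ gives the exponent $39/29$, and $\ell=17$ gives $67/50$. In both cases $\alpha^\star=O(\rho^{-67/50})$. $\blacksquare$

**Proof of failure in Theorem 4(b).** Take $\ell=3$, and start from a blank iteration with level in $[1/2,2]$. Since $J=1$, Lemma 3 gives $w=\Theta(L)$, $x=\Theta(N)$ and $\sigma=\Theta(N)$ two iterations later. Fix $L$ such that $w\ge3$. As $\lambda/N^2=N/L$, Lemma 4 returns the decoder to a blank iteration with level in $[1/2,2]$.

The cycle now has length three, and $x=\Omega(N)$ at every iteration. By (11), the decoder fails at $\alpha=L^{1/8}K^{-11/8}$. $\blacksquare$

**Proof of success in Theorem 4(b).** Take $\ell=4$ and $L=1$, so that $\lambda=N^4$ and $\alpha=K^{-15/11}$. By Lemma 3, iteration 3 has $w=\Theta(1/N)$ and is blank of level $\Theta(N)$. Its check messages therefore have $a\le\lambda^8$ and $b=O(N)$. Three applications of (10), using $a\le\sigma$, $b\le x$ and $Y\le w$ in the last two, give the following bounds.

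| Iteration | $w$ | $x$ | $\sigma$ |
|---|---|---|---|
| 4 | $O(N^4)$ | $O(1)$ | $O(N)$ |
| 5 | $O(N)$ | $O(N^2)$ | $O(N^3)$ |
| 6 | $O(N^2)$ | $O(N^2)$ | $O(N^4)$ |

Thus $V_6=O(N^2)$.

The decoder $(5,4,1)$ meets every requirement of Definition 2 except one: a correct variable sends $+W$, rather than $+S$, on $(-S,W,W)$. This adds at most $3N\sigma w^2/\lambda$ to the first line of (6) and leaves the other two lines unchanged. For $V\le1$, the bound (5) becomes
$$V'\le V/4+c_1NV^{3/2}+NV^3/\lambda .$$
When $V\le V_6$, we have $NV^2/\lambda=O(N)$. So for large $K$, $V$ is at least halved at every iteration from the sixth on, and the decoder succeeds. $\blacksquare$
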